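# Differential Network Analysis for Partially Quantified Compositional Data: Minimax Rates and a Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ma, Chen, Hu and Zhan showed that a sparse difference of two basis precision matrices with bounded spectra can be estimated from compositions. We study how far this spectral condition can be weakened. We keep the upper bound on the precision matrices but bound covariances only on the centered log-ratio (CLR) scale, which frees one eigenvalue per group. Let the log-basis vectors be centered Gaussian in dimension $p$, and let the difference have at most $s$ nonzero upper-triangular entries and $k$ nonzero entries per row. Suppose that total abundance is measured for $m$ of the $n$ specimens in each group. For $2\le k\le\min(s,\sqrt p)$, $6\le s\le c_0p$ with $c_0$ a small constant, and $n\ge s\log p$, the minimax squared Frobenius risk is of order
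$$\frac{s\log p}{n}+\min\Big\{1,\ \frac{k\log p}{m}+\frac{s}{m^2}\Big\},$$
and is attained in polynomial time. The last term reflects a barrier. In the worst case, testing one prespecified edge for a change of small constant size requires order $\sqrt s$ measured totals, however many compositions are available. Without the CLR bound, at least order $s$ totals are required.

*Key words and phrases:* Absolute abundance, Compositional data analysis, Differential network analysis, Minimax lower bound, Precision matrix

## 1. Introduction

Sequencing a microbial community reports the proportions of its taxa but not their total. The total can be measured separately, for example by flow cytometry, and it differs up to tenfold between healthy people (Vandeputte et al., 2017). We call a specimen *quantified* if its total has been measured. Quantification requires a second assay, so it matters which questions can be answered without it and how much of it the others need.

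In this article, we consider this issue for the differential network $\Delta_0$, the difference between the precision matrices of the log absolute abundances under two conditions. Ma et al. (2026) proved that $\Delta_0$ is within $O(p^{-1/2})$, entrywise, of its identifiable CLR counterpart $\Delta_c$. They also proved that their estimator, DNA-Coda, converges as fast as if absolute abundances were observed when $n=o(p\log p)$. Their theory fixes the number of changed entries and lets the individual precision matrices be dense.

These results assume that all eigenvalues of the latent precision matrices lie in $[1/R,R]$. The upper bound is mild: it holds whenever each log abundance contains independent noise of variance at least $1/R$. The lower bound is stronger. It forces the average log abundance to have variance at most $R/p$, so that the composition nearly determines the total. Compositions cannot confirm this. A natural improvement would be to bound only the CLR covariance matrices, which are identifiable and are the only inputs of DNA-Coda. We determine the cost of this relaxation for Gaussian log-basis vectors, and make three contributions.

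1. **The limit of approximate identifiability.** For bounded $|\Delta_0|_1$, the approximation of $\Delta_0$ by $\Delta_c$ survives if the smallest eigenvalues are of larger order than $1/p$. One eigenvalue of order $1/p$ per group can make consistent estimation from compositions impossible, with all other assumptions of Ma et al. (2026) in force.

2. **Minimax rates with partial quantification.** In the range of $(n,p,s,k)$ given in the abstract, we find the minimax Frobenius rate for every $0\le m\le n$. When $s\log p=o(n)$, consistency is possible exactly when $m\gg k\log p+\sqrt s$. Our estimator runs in polynomial time and uses one bit of scale information per quantified specimen.

3. **A square-root barrier.** Testing one prespecified edge for a change of small size $\beta$ requires $m\gtrsim\sqrt s/\beta$, even if both CLR covariance matrices are known. Thus changes elsewhere in the network raise the cost of settling a single edge. If specimens are selected sequentially and $n\le e^s$, the bound holds up to a factor $\log n$. Without the bound on the CLR covariances, $m\gtrsim s$ is necessary.

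### 1.1 Related Work

The closest work is Ma et al. (2026). It builds on direct estimators of differential networks (Zhao et al., 2014; He and Deng, 2019) and on approximate identifiability in one population (Cao et al., 2019; Zhang et al., 2025). None of these papers treats partial quantification. Nixon et al. (2022) show in general that estimands depending on an unidentified scale cannot be estimated consistently, and our Example 1 is an elementary instance. Williamson et al. (2022) combine relative abundances with absolute measurements of some taxa, in order to estimate abundances. We are not aware of an earlier minimax result for differential networks with partially observed totals.

The unknown scale acts as a latent variable. Na et al. (2021) estimate differential networks with latent variables, under an incoherence condition on the low-rank part and with $n\gtrsim p\log p$. We assume no incoherence, allow $n\ll p$, and obtain identification from the quantified specimens.

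The barrier comes from embedding a dense regression problem in the network model. The corresponding rates for signal detection and explained variance are known (Ingster et al., 2010; Dicker, 2014; Verzelen and Gassiat, 2018). What is new here is that this problem governs a single entry of a sparse matrix, and that its effective dimension is $s$, although the nuisance matrices are dense in dimension $p$.

Our algorithm is a form of iterative hard thresholding with enlarged sparsity (Jain et al., 2014). Truncation by both total and row sparsity appears in Zhang et al. (2017). We also use the sign-correlation identity familiar from one-bit sensing (Plan and Vershynin, 2013) and geometrically growing batches (Friedlander and Schmidt, 2012).

### 1.2 Organization of the Article

Section 2 describes the model and the estimator. Section 3 states the minimax rate and the lower bounds for a single edge. Section 4 discusses limitations. All proofs are in the Supplementary Material that follows it.

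## 2. Differential Network Analysis with Partial Quantification

**Notations:** We write $|\cdot|_q$ for elementwise norms, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The matrix $A_{\mathcal S}$ keeps the entries of $A$ indexed by $\mathcal S$ and sets the others to zero. The Moore–Penrose inverse is $A^+$, and $\operatorname{sym}(A)=(A+A^T)/2$. Let $e_j$ be the coordinate vectors, $\mathbf 1$ the vector of ones, and $G=I-\mathbf 1\mathbf 1^T/p$. We fix $R>1$. The positive constants $c$ and $C$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $R$.

### 2.1 Scale-Adjusted Covariance Matrix

For $g\in\{X,Y\}$, let $W_g$ be the basis vector of absolute abundances, and let $T_g=\log W_g\sim N_p(0,\Omega_{g,0}^{-1})$. Write
$$T_g=Z_g+L_g\mathbf 1,\qquad Z_g=GT_g,\qquad L_g=\mathbf 1^TT_g/p .$$
Observing the composition is equivalent to observing the CLR vector $Z_g$. Given the composition, observing the total is equivalent to observing the *scale* $L_g$. We observe $n$ independent compositions from each of two independent groups. The first $m$ in each group are quantified.

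Let $\Sigma_{g,c}$ be the covariance matrix of $Z_g$, and let $\Omega_{g,c}=\Sigma_{g,c}^+$. The target is $\Delta_0=(\delta^0_{ij})=\Omega_{Y,0}-\Omega_{X,0}$, and its proxy is $\Delta_c=\Omega_{Y,c}-\Omega_{X,c}$. The accuracy of the proxy is controlled by the variance of the scale.

**Proposition 1.** *If $\lambda_{\max}(\Omega_{g,0})\le R$ and $\operatorname{Var}(L_g)\le\tau^2$ for both groups, then*
$$|\Delta_0-\Delta_c|_\infty\le|\Delta_0|_1\,(2\sqrt R\,\tau+R\tau^2).$$

We have $\operatorname{Var}(L_g)\le\{p\lambda_{\min}(\Omega_{g,0})\}^{-1}$. So, for bounded $|\Delta_0|_1$, the identification error vanishes whenever $p\lambda_{\min}(\Omega_{g,0})\to\infty$ in both groups. The next example shows that one cannot go further. Throughout, let
$$a=\min(1,R-1)/4,\qquad d_l=(e_{2l+1}-e_{2l+2})/\sqrt2,\quad 1\le l\le\lfloor p/2\rfloor-1 .$$

**Example 1.** For $z$ in the span of the $d_l$ with $|z|_2\le a$, put
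$$\Omega_{X,0}=G+(ae_1-z)(ae_1-z)^T,\qquad \Omega_{Y,0}=G+(ae_1+z)(ae_1+z)^T. \tag{2.1}$$
By Lemma A1 below, $\Sigma_{X,c}=\Sigma_{Y,c}=G$ for every $z$, and all log abundances have bounded variance. Yet $\Delta_0=2a(e_1z^T+ze_1^T)$. Each precision matrix has $p-1$ eigenvalues in $[1,R]$. The remaining one lies between $1/\operatorname{tr}(\Omega_{g,0}^{-1})\ge c/p$ and $\mathbf 1^T\Omega_{g,0}\mathbf 1/p=a^2/p$.

For a small fixed $\epsilon$, the choices $z=\epsilon d_1$ and $z=\epsilon d_2$ give disjoint two-edge differential networks and identically distributed compositions. Both satisfy the $\ell_1$, sparsity and tail conditions of Ma et al. (2026). Their coherence condition reduces here to $p\ge17$.

We now remove all restrictions on the variance of the scale. Let $\mathcal D(s,k)$ be the set of symmetric matrices with at most $s$ nonzero entries on or above the diagonal and at most $k$ in each row. Define
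$$\mathcal V(s,k,R)=\left\{(\Omega_{X,0},\Omega_{Y,0}):\ \begin{array}{l}\Omega_{g,0}\succ0,\ \ \lambda_{\max}(\Omega_{g,0})\le R,\ \ \lambda_{\max}(\Sigma_{g,c})\le R\ \ (g=X,Y);\\ \Delta_0\in\mathcal D(s,k)\end{array}\right\}.$$
By eigenvalue interlacing, only the smallest eigenvalue of each precision matrix can fall outside $[1/R,R]$.

Set $b_g=\operatorname{Cov}(Z_g,L_g)/\operatorname{sd}(L_g)$, and call $\Psi_g=\Sigma_{g,c}-b_gb_g^T$ the *scale-adjusted covariance matrix*.

**Proposition 2.** *On $\mathcal V(s,k,R)$, we have $R^{-1}G\preceq\Psi_g\preceq RG$, $|b_g|_2^2\le R$, and*
$$\Psi_X\Delta_0\Psi_Y-(\Psi_X-\Psi_Y)=0,\qquad b_g=\sqrt{\pi/2}\ \mathbb E\{Z_g\operatorname{sgn}(L_g)\}. \tag{2.2}$$

A rank-one adjustment therefore makes the estimating equation of DNA-Coda exact for $\Delta_0$.

### 2.2 Iterative Thresholding for Estimation

Consider a batch of $n'$ specimens per group, of which $m'$ are quantified. Let $\widehat\Sigma_g$ be the batch average of $Z_gZ_g^T$. Let $\hat b_g$ be the average of $\sqrt{\pi/2}\,Z_g\operatorname{sgn}(L_g)$ over the quantified specimens. Obtain $\tilde b_g$ by soft-thresholding $\hat b_g$ at the smallest level for which $|\tilde b_g|_2^2\le R$. Define
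$$\widehat\Psi_X=\widehat\Sigma_X-\tilde b_X\hat b_X^T,\qquad \widehat\Psi_Y=\widehat\Sigma_Y-\hat b_Y\tilde b_Y^T,\qquad \widehat F(\Delta)=\widehat\Psi_X\Delta\widehat\Psi_Y-\widehat\Psi_X+\widehat\Psi_Y .$$
The asymmetry makes the factors adjacent to $\Delta$ unbiased and keeps the outer factors bounded in length. By (2.2), the population version of $\widehat F$ is $F(\Delta)=\Psi_X(\Delta-\Delta_0)\Psi_Y$.

Put $\theta=1/(16R^4)$, $K=1+\lceil4/\theta^2\rceil$ and $\gamma=(1-\theta)^{1/3}$. We use two maps on symmetric matrices.

- The map $\mathcal H$ visits the pairs $i\le j$ in decreasing order of $|A_{ij}|$, breaking ties in a fixed order. It accepts a pair unless $Ks$ pairs have already been accepted, or row $i$ or row $j$ already has $Kk$ accepted entries. It keeps $A_{ij}$ and $A_{ji}$ for accepted pairs and sets all other entries to zero.
- The map $\Pi$ clips eigenvalues to $[-R,R]$.

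If $k\log p/m+s/m^2\le1$, set $\nu=m$. Otherwise discard the totals, that is, set $m=0$, $\hat b_g=\tilde b_g=0$ and $\nu=n$. Let $q_j=(1-\gamma)\gamma^j$ and $J=\min\{j\ge0:q_j\nu<1\}$. For $0\le j<J$, form disjoint batches with $\lfloor q_jm\rfloor$ quantified and $\lfloor q_j(n-m)\rfloor$ other specimens per group.

Starting from $\Delta=0$, use the batches in the order $j=J-1,\dots,0$ to update
$$\Delta\leftarrow\Pi\Big[\mathcal H\big\{\Delta-R^{-2}\operatorname{sym}\widehat F(\Delta)\big\}\Big]. \tag{2.3}$$
The last iterate is our estimator $\widehat\Delta$. There are $O(\log n)$ updates, each consisting of matrix products, sorting and one eigendecomposition.

## 3. Theoretical Properties

The minimax result uses two conditions.

**Assumption 1.** The data follow the Gaussian model of Section 2.1, with $(\Omega_{X,0},\Omega_{Y,0})\in\mathcal V(s,k,R)$.

**Assumption 2.** $2\le k\le\min(s,\sqrt p)$, $6\le s\le c_0p$, $n\ge s\log p$ and $0\le m\le n$. Here $c_0>0$ is a sufficiently small constant depending only on $R$.

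No coherence condition or bound on $|\Delta_0|_1$ is imposed. Let $\|A\|_*$ be the maximum of $\|A_{\mathcal S}\|_F$ over index sets with at most $2(K+1)s$ elements and at most $(K+1)k$ in each row and column. The following lemma bounds the error of the estimating equation in this norm.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Let $\Delta$ be a fixed symmetric matrix with $\|\Delta\|_2\le R$ and at most $2Ks$ nonzero rows. For a batch with $m'\ge1$, put $\alpha_1=(\log p/n')^{1/2}+\log p/n'$ and $\alpha_2=(\log p/m')^{1/2}$. Then*
$$\big\{\mathbb E\|\widehat F(\Delta)-F(\Delta)\|_*^2\big\}^{1/2}\le C\Big\{(1+\sqrt s\,\alpha_1)(\sqrt s\,\alpha_1+\sqrt k\,\alpha_2)+\frac{\sqrt s}{m'}\Big\}.$$
*If instead $\hat b_g=\tilde b_g=0$, the left side is at most $C(1+\sqrt s\,\alpha_1)^2$.*

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\inf_{\widetilde\Delta}\ \sup_{\mathcal V(s,k,R)}\mathbb E\|\widetilde\Delta-\Delta_0\|_F^2\ \asymp\ \psi:=\frac{s\log p}{n}+\min\Big\{1,\ \frac{k\log p}{m}+\frac{s}{m^2}\Big\},$$
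*where the infimum is over all estimators and the minimum equals one for $m=0$. The estimator $\widehat\Delta$ attains this rate.*

The first term is the familiar cost of estimating $s$ entries from fully observed basis vectors. The term $k\log p/m$ is the cost of locating a hub that is invisible in the compositions, as in (2.1). The term $s/m^2$ is explained by Theorem 2 below. Neither of the last two terms decreases with $n$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $s\log p/n\to0$. The minimax risk tends to zero if and only if $m/(k\log p+\sqrt s)\to\infty$. It has the same order as under full quantification if and only if*
$$m\ \gtrsim\ \frac{kn}{s}+\sqrt{\frac{n}{\log p}} .$$

For fixed $s$, the oracle rate thus requires a constant fraction of the specimens to be quantified. This contrasts with Corollary 1 of Ma et al. (2026), where none is needed if $n=o(p\log p)$. For $s\ge k\sqrt{n\log p}$, however, order $\sqrt{n/\log p}$ totals give the same rate as all $n$.

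We next consider a single edge. The *testing error* of a test is the sum of its worst-case type I and type II error probabilities.

**Theorem 2.** *There is $c>0$ with the following property. Suppose Assumption 1 holds with $k=2$ and $6\le s\le p$, and let $0<\beta\le c$. Every test of $\delta^0_{12}=0$ against $\delta^0_{12}=\beta$ has testing error at least $3/4$ in each of the following cases.*

*(a) $m\le c\sqrt s/\beta$, and $n\ge m$ is arbitrary.*

*(b) $2\le n\le e^s$ and $m\le c\sqrt s/(\beta\log n)$, and the $2m$ quantified specimens are selected sequentially from the two groups. Each selection may depend on all compositions and all earlier totals.*

*Both statements hold on a subclass in which $\Sigma_{X,c}$ and $\Sigma_{Y,c}$ are fixed and known, and all nonzero entries of $\Delta_0$ have magnitude at least $\beta$.*

In the null model of the proof, the scale depends weakly, and in the same way in both groups, on about $s/3$ log-ratios whose variances differ between the groups. This makes the variance of $T_{g,1}+T_{g,2}$ differ between the groups, although no precision entry involving taxon 1 or 2 changes. In the alternative, the same difference comes from a true change. Separating the two requires detecting a dense regression signal from the quantified specimens. The null model even has $\Delta_c=\Delta_0$, so the proxy is exactly correct but cannot be verified.

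**Corollary 2.** *Suppose Assumptions 1 and 2 hold, and restrict the class so that all nonzero entries of $\Delta_0$ have magnitude at least $\beta\in(0,c]$. If*
$$n\ge C\,\frac{s\log p}{\beta^2}\qquad\text{and}\qquad m\ge C\Big(\frac{k\log p}{\beta^2}+\frac{\sqrt s}{\beta}\Big),$$
*then thresholding $\widehat\Delta$ at $\beta/2$ recovers the signed support with probability at least $0.9$. If $m\le c(\beta^{-2}\log p+\beta^{-1}\sqrt s)$, every procedure fails with probability at least $3/8$ somewhere in the class, however large $n$ is.*

For bounded $k$, the two conditions on $m$ match. Finally, the bound on the CLR covariance cannot be dropped from Theorem 1.

**Theorem 3.** *Let $s\le p$, and let $r$ be an integer with $1\le r\le s/3-1$. In the Gaussian model, enlarge $\mathcal V(s,2,R)$ by allowing $r$ eigenvalues of $\Sigma_{X,c}$ to be arbitrarily large. Suppose that only the first $m\le r$ specimens of group $X$ are quantified. Then, for every $n$, every test of $\delta^0_{12}=0$ against $\delta^0_{12}=a^2$ has testing error at least one. This holds even if group $Y$ is fully quantified.*

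## 4. Discussion

The blessing of dimensionality for compositional differential networks rests on the scale having vanishing variance. Once the scale may vary freely, totals must be measured. Under Assumptions 1 and 2, with enough compositions and changes of a fixed small minimum size, the number needed for exact recovery is of order $\log p+\sqrt s$.

The lower bounds extend to any model containing ours. The upper bound assumes Gaussian log abundances, totals measured without error, and known $s$, $k$ and $R$. Its constants are not optimized, and we have not studied the estimator numerically. We do not prove matching upper bounds for the sequential design of Theorem 2(b) or for the larger class of Theorem 3.

## Supplementary Material

### S1. Proofs for Section 2

**Lemma A1.** *Let $A$ be symmetric, with $A\mathbf 1=0$, and positive definite on $\mathbf 1^\perp$. Let $\mathbf 1^Tu\ne0$. Then $\Omega=A+uu^T\succ0$. If $T\sim N_p(0,\Omega^{-1})$, then $GT\sim N_p(0,A^+)$ and $u^TT\sim N(0,1)$ are independent.*

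*Proof.* The map $t\mapsto(Gt,u^Tt)$ is a linear bijection onto $\mathbf 1^\perp\times\mathbb R$, and $t^T\Omega t=(Gt)^TA(Gt)+(u^Tt)^2$. ∎

In Example 1, this gives
$$aT_{X,1}=\varepsilon_X+z^TZ_X,\qquad aT_{Y,1}=\varepsilon_Y-z^TZ_Y, \tag{S.1}$$
where $\varepsilon_g$ is standard normal and independent of $Z_g\sim N_p(0,G)$. Hence $T_{g,j}=T_{g,1}+Z_{g,j}-Z_{g,1}$ has bounded variance.

*Proof of Proposition 1.* Put $v_g=\Omega_{g,0}\mathbf 1/(\mathbf 1^T\Omega_{g,0}\mathbf 1)$. Theorem 1 of Zhang et al. (2025) states that
$$\Omega_{g,c}=\Omega_{g,0}(I-\mathbf 1v_g^T)=(I-v_g\mathbf 1^T)\Omega_{g,0}.$$
Since $\Omega_{g,c}\mathbf 1=0$, it follows that $\Delta_c=(I-v_X\mathbf 1^T)\Delta_0(I-\mathbf 1v_Y^T)$. Also,
$$|v_g|_2^2\le R/(\mathbf 1^T\Omega_{g,0}\mathbf 1)\le R\operatorname{Var}(L_g),$$
where the second step is the Cauchy–Schwarz inequality. Expanding the product gives the result. ∎

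*Proof of Proposition 2.* The matrix $\Psi_g$ is the conditional covariance of $Z_g$ given $L_g$. Given $L_g=0$, the density of $Z_g$ on $\mathbf 1^\perp$ is proportional to $\exp(-z^T\Omega_{g,0}z/2)$. Therefore $\Psi_g=(G\Omega_{g,0}G)^+\succeq R^{-1}G$. Both $\Psi_g$ and $b_gb_g^T$ are bounded above by $\Sigma_{g,c}\preceq RG$. Moreover,
$$\Psi_X\Delta_0\Psi_Y=\Psi_X(G\Omega_{Y,0}G-G\Omega_{X,0}G)\Psi_Y=\Psi_X-\Psi_Y .$$
The formula for $b_g$ follows from $\mathbb E(Z_g\mid L_g)=b_gL_g/\operatorname{sd}(L_g)$. ∎

### S2. Proof of Lemma 1

Write $\Sigma_g=\Sigma_{g,c}$, $N_g=\widehat\Sigma_g-\Sigma_g$ and $\xi_g=\hat b_g-b_g$. For a random variable $V$, write $[V]=(\mathbb EV^2)^{1/2}$.

Products of Gaussian variables are sub-exponential, and $x^TZ_g\operatorname{sgn}(L_g)$ has sub-Gaussian norm at most $C|x|_2$. Bernstein's and Hoeffding's inequalities, with a union bound, therefore give
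$$\big[|A^TN_gB|_\infty\big]\le C\alpha_1,\qquad \big[|A^T\xi_g|_\infty\big]\le C\alpha_2 \tag{S.2}$$
for fixed $A$ and $B$ with at most $p$ columns, each of length at most one. Also $\mathbb E\xi_g=0$ and $\operatorname{Cov}(\xi_g)\preceq CI/m'$.

Soft-thresholding $\hat b_g$ at level $|\xi_g|_\infty$ gives a vector no longer than $b_g$. The selected level is thus at most $|\xi_g|_\infty$, and $|\tilde b_g-b_g|_\infty\le2|\xi_g|_\infty$.

We also use the deterministic bounds
$$\|A\|_*\le\min(\|A\|_F,\,C\sqrt s\,|A|_\infty),\qquad \|xy^T\|_*=\|yx^T\|_*\le C\sqrt k\,|x|_2|y|_\infty, \tag{S.3}$$
together with $|\Delta x|_2\le C\sqrt s\,|x|_\infty$ and $\|\Delta\|_F\le C\sqrt s$.

Expanding the definition of $\widehat F$ gives
$$\widehat F(\Delta)=\widehat Q-\tilde b_X\hat y_1^T-\hat y_2\tilde b_Y^T+\hat t\,\tilde b_X\tilde b_Y^T,$$
where
$$\widehat Q=\widehat\Sigma_X\Delta\widehat\Sigma_Y-\widehat\Sigma_X+\widehat\Sigma_Y,\qquad \hat y_1=(\widehat\Sigma_Y\Delta-I)\hat b_X,\qquad \hat y_2=(\widehat\Sigma_X\Delta+I)\hat b_Y,\qquad \hat t=\hat b_X^T\Delta\hat b_Y .$$
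The same expansion holds for $F(\Delta)$ with the population quantities $Q,y_1,y_2,t,b_g$. These satisfy $|y_1|_2+|y_2|_2+|t|\le C$. We compare the terms in turn.

First,
$$\widehat Q-Q=N_X(\Delta\Sigma_Y-I)+(\Sigma_X\Delta+I)N_Y+N_X\Delta N_Y .$$
The columns of $\Delta N_Y$ have length at most $C\sqrt s\,|N_Y|_\infty$ and are independent of $N_X$. Applying (S.2), conditionally on $N_Y$ for the last term, and then (S.3), we obtain
$$\big[\|\widehat Q-Q\|_*\big]\le C\sqrt s\,\alpha_1(1+\sqrt s\,\alpha_1).$$
Since $\|Q-F(\Delta)\|_F\le C$, this proves the last assertion of the lemma.

Second,
$$\hat y_1-y_1=(\Sigma_Y\Delta-I)\xi_X+N_Y\Delta b_X+N_Y\Delta\xi_X .$$
Independence of $N_Y$ and $\xi_X$ gives $[|\hat y_1-y_1|_\infty]\le C(\alpha_2+\alpha_1+\sqrt s\,\alpha_1\alpha_2)$. Write
$$\tilde b_X\hat y_1^T-b_Xy_1^T=\tilde b_X(\hat y_1-y_1)^T+(\tilde b_X-b_X)y_1^T.$$
By (S.3), this term contributes at most $C\sqrt k(\alpha_2+\alpha_1+\sqrt s\,\alpha_1\alpha_2)$. The term involving $y_2$ is handled in the same way.

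Third, $\hat t-t=\xi_X^T\Delta b_Y+b_X^T\Delta\xi_Y+\xi_X^T\Delta\xi_Y$. By independence,
$$\mathbb E(\xi_X^T\Delta\xi_Y)^2=\operatorname{tr}\{\Delta\operatorname{Cov}(\xi_X)\Delta\operatorname{Cov}(\xi_Y)\}\le Cs/m'^2 .$$
Hence $[\hat t-t]\le C(\alpha_2+\sqrt s/m')$. Now
$$\hat t\,\tilde b_X\tilde b_Y^T-t\,b_Xb_Y^T=(\hat t-t)\tilde b_X\tilde b_Y^T+t(\tilde b_X-b_X)\tilde b_Y^T+t\,b_X(\tilde b_Y-b_Y)^T,$$
which contributes at most $C(\sqrt k\,\alpha_2+\sqrt s/m')$ by (S.3). Adding the contributions and using $k\le s$ completes the proof. ∎

### S3. Proof of the Upper Bound in Theorem 1

**Lemma A2.** *Let $A$ be symmetric. Let $\mathcal S_0$ be the support of $\Delta_0\in\mathcal D(s,k)$, and let $\mathcal S_1$ be the set of entries accepted by $\mathcal H$. Then*
$$\|\mathcal H(A)-\Delta_0\|_F\le(1+\theta)\|(A-\Delta_0)_{\mathcal S_0\cup\mathcal S_1}\|_F .$$

*Proof.* Let $V=\|A_{\mathcal S_1\setminus\mathcal S_0}\|_F^2$, and let $V_i$ be the contribution of row $i$ to $V$.

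Suppose a pair in $\mathcal S_0$ is rejected because row $i$ is full. That row has at least $(K-1)k$ accepted entries outside $\mathcal S_0$ that are at least as large in magnitude. The squared rejected entry is thus at most $V_i/\{(K-1)k\}$. There are at most $k$ such pairs for each $i$, so their squares sum to at most $V/(K-1)$.

Similarly, a pair rejected because $Ks$ pairs have been accepted has square at most $V/\{(K-1)s\}$. At most $s$ such pairs lie in $\mathcal S_0$. Each pair represents at most two entries, so
$$\|A_{\mathcal S_0\setminus\mathcal S_1}\|_F^2\le4V/(K-1)\le\theta^2V.$$
The claim follows from $\mathcal H(A)-\Delta_0=(A-\Delta_0)_{\mathcal S_0\cup\mathcal S_1}-A_{\mathcal S_0\setminus\mathcal S_1}$ and $V\le\|(A-\Delta_0)_{\mathcal S_0\cup\mathcal S_1}\|_F^2$. ∎

The map $\Pi$ preserves zero rows, so every iterate $\Delta$ satisfies the conditions of Lemma 1. Take $c_0\le1/\{4(K+1)\}$. Then $H=\Delta-\Delta_0$ has at most $p/2$ nonzero rows. By Proposition 2, the corresponding principal submatrices of $\Psi_g$ have eigenvalues at least $1/(2R)$.

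On symmetric matrices, the operator $\mathcal A(H)=\operatorname{sym}(\Psi_XH\Psi_Y)$ is self-adjoint with spectrum in $[0,R^2]$. Consequently,
$$\|H-R^{-2}\mathcal A(H)\|_F^2\le\|H\|_F^2-R^{-2}\operatorname{tr}(H\Psi_XH\Psi_Y)\le(1-4\theta)\|H\|_F^2 .$$
The map $\Pi$ is the Frobenius projection onto the convex set $\{\|\cdot\|_2\le R\}$, which contains $\Delta_0$. By Lemma A2 and $(1+\theta)(1-2\theta)\le1-\theta=\gamma^3$, the next iterate $\Delta'$ satisfies
$$\|\Delta'-\Delta_0\|_F\le\gamma^3\|\Delta-\Delta_0\|_F+2\|\widehat F(\Delta)-F(\Delta)\|_* . \tag{S.4}$$

Batch $j$ has $n'\ge\max(1,q_jn-2)\ge q_jn/3$. If totals are used, it also has $m'\ge q_jm/2$. Since $s\log p\le n$, we get $\sqrt s\,\alpha_1\le Cq_j^{-1}(s\log p/n)^{1/2}$. The applicable bound in Lemma 1 is therefore at most $Cq_j^{-2}\sqrt\psi$, whether or not totals are used.

Each batch is independent of the iterate to which it is applied. Iterating (S.4) with Minkowski's inequality gives
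$$\big[\|\widehat\Delta-\Delta_0\|_F\big]\le\gamma^{3J}\|\Delta_0\|_F+C\sqrt\psi\sum_{j\ge0}\gamma^{3j}q_j^{-2}\le C\sqrt s/\nu+C\sqrt\psi .$$
Here we used $\gamma^J<1/\{(1-\gamma)\nu\}$ and $\|\Delta_0\|_F\le R\sqrt{2s}$. For either choice of $\nu$, we have $\sqrt s/\nu\le\sqrt\psi$. ∎

### S4. Proof of Theorem 2

*Construction.* Let $r=\lfloor s/3\rfloor-1\ge s/8$, $P=\sum_{l\le r}d_ld_l^T$ and $x=e_1+e_2$. Put
$$A_X=G,\qquad A_Y=G+aP,\qquad h_X=1,\qquad h_Y=1/(1+a).$$
For $0<\rho^2\le a/20$ and $\zeta\sim N_r(0,I)$, consider
$$H_0:\quad \Omega_{g,0}=A_g+uu^T,\qquad u=ax-\rho r^{-1/2}\textstyle\sum_{l\le r}\zeta_ld_l;$$
$$H_1:\quad \Omega_{g,0}=A_g+\frac{a^2}{1+\rho^2h_g}\,xx^T .$$
Under $H_0$ we have $\Delta_0=aP$. Under $H_1$ we have $\Delta_0=aP+\beta xx^T$, where
$$\beta=\frac{a^2\rho^2(1-h_Y)}{(1+\rho^2h_Y)(1+\rho^2)}\asymp\rho^2 .$$
By continuity, every sufficiently small $\beta$ arises in this way. Both differences belong to $\mathcal D(s,2)$, and their nonzero entries have magnitude at least $\beta$ when $\beta\le a/2$.

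By Lemma A1, $\Sigma_{g,c}=A_g^+\preceq G$ under both hypotheses. If $|\zeta|_2^2\le20r$, all the precision matrices have largest eigenvalue at most $1+2a+2a^2\le R$. By Markov's inequality, the null prior puts mass at most $1/20$ outside the class.

Index the $2n$ specimens by $i$, and let $h_i$ be the value of $h_g$ for the group of specimen $i$. Put
$$w_i=r^{-1/2}(d_l^TZ_i)_{l\le r}\sim N_r(0,h_iI/r).$$
Given the composition, quantifying specimen $i$ is equivalent to revealing $U_i=ax^TT_i$. By Lemma A1, $U_i=\rho\,\zeta^Tw_i+\varepsilon_i$ under $H_0$, with independent standard normal errors. Under $H_1$, the $U_i$ are independent $N(0,1+\rho^2h_i)$ variables, independent of the compositions.

Condition on the compositions, whose law depends on neither $\zeta$ nor the hypothesis. Then $U\sim N(0,D+B)$ under the null mixture and $U\sim N(0,D)$ under $H_1$, where
$$D=\operatorname{diag}(1+\rho^2h_i),\qquad B_{ij}=\rho^2\big(w_i^Tw_j-h_i1\{i=j\}\big).$$
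Note that $I\preceq D\preceq2I$, $D+B\succeq I$ and $\mathbb EB_{ij}^2\le2\rho^4/r$.

*Part (a).* Restrict $D$ and $B$ to the $2m$ quantified specimens. The eigenvalues of $D^{-1/2}BD^{-1/2}$ are at least $-1/2$, and $\lambda-\log(1+\lambda)\le\lambda^2$ on that range. The Kullback–Leibler divergence of the null mixture from the alternative is therefore at most
$$\tfrac12\mathbb E\|B\|_F^2\le4m^2\rho^4/r\le Cm^2\beta^2/s .$$
For small $c$, Pinsker's inequality bounds the total variation distance by $1/20$. The testing error is at least $1-2/20$.

*Part (b).* Since $\log n\le8r$, Bernstein's inequality and a union bound give
$$|B|_\infty\le\kappa:=C\rho^2(\log n/r)^{1/2}$$
with probability at least $19/20$. Fix compositions in this event, and fix any randomization used by the design. For small $c$ we have $2m\kappa\le1$.

Let $I_t$ be the set of the first $t$ selected specimens. Each selection is a function of the past. Hence, under the null mixture, the law of the unrevealed coordinates given the past is the usual Gaussian conditional law given $U_{I_t}$. Denote its means by $\mu_t(i)$. Its covariances are
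$$V_t(i,j)=(D+B)_{ij}-B_{i,I_t}\{(D+B)_{I_t,I_t}\}^{-1}B_{I_t,j}.$$
Because $D+B\succeq I$, we have $V_t(i,i)\ge1$ and $|V_t(i,j)-D_{ij}|\le\kappa+t\kappa^2\le2\kappa$.

Suppose $j\ne i$ is selected next. Then $\mu_{t+1}(i)-\mu_t(i)$ is conditionally centered Gaussian, with variance $V_t(i,j)^2/V_t(j,j)\le4\kappa^2$. When $i$ itself is selected, freeze $\mu_t(i)$ at its current value. Each $\mu_t(i)$ is then sub-Gaussian with variance proxy $4t\kappa^2$, so
$$\mathbb E\max_i\mu_t(i)^2\le Ct\kappa^2\log n .$$

If $j$ is selected at step $t+1$, the conditional divergence at that step is
$$\mathrm{KL}\{N(\mu_t(j),V_t(j,j))\,\|\,N(0,D_{jj})\}\le\tfrac12\mu_t(j)^2+2\kappa^2 .$$
By the chain rule, the total divergence is at most $Cm^2\kappa^2\log n\le Cm^2\beta^2(\log n)^2/s$. For small $c$, the conditional total variation distance is at most $1/20$. The testing error is at least $1-3/20$. ∎

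### S5. Proofs of the Lower Bound in Theorem 1 and of the Corollaries

We use Fano's inequality in the following form. Given $N\ge16$ distributions with pairwise divergences at most $(\log N)/4$, every rule for identifying the true one errs with probability at least $1/2$ under one of them. Since $p\ge6/c_0$, we may assume that $p$ exceeds any required absolute constant. It suffices to prove three separate bounds.

*The term $s\log p/n$.* Reveal all totals. For an injection $\pi:\{1,\dots,s\}\to\{s+1,\dots,p\}$, let $M_\pi$ be the adjacency matrix of the matching $\{i,\pi(i)\}$, $i\le s$. There are at least $(p/2)^s$ injections. At most $2^sp^{s/2}$ of them agree with a given one in more than $s/2$ places. Greedy selection therefore gives at least $p^{s/4}$ injections that differ pairwise in at least $s/2$ places.

Take $\Omega_{X,0}=I$ and $\Omega_{Y,0}=I+\epsilon M_\pi$, with $\epsilon^2=c\log p/n$. For small $c$, these pairs are in the class. Their divergences are at most $Cns\epsilon^2$, and their squared Frobenius distances are at least $2s\epsilon^2$. Fano's inequality gives the bound.

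*The term $\min(1,k\log p/m)$.* Let $k'=\lfloor k/2\rfloor$. Since $k\le\sqrt p$, we can form $k'$ disjoint blocks of the vectors $d_l$, of a common size at least $\sqrt p/2$. In (2.1), let $z$ be $\epsilon$ times a sum of one vector from each block. The same counting gives at least $p^{k'/8}$ such vectors, with
$$k'\epsilon^2\le|z-z'|_2^2\le2k'\epsilon^2$$
for distinct $z$ and $z'$. By (S.1), the divergence between the two experiments is $m|z-z'|_2^2$. The squared Frobenius distance between their targets is $8a^2|z-z'|_2^2$. Take $k'\epsilon^2=c\min(1,k\log p/m)$ and apply Fano's inequality.

*The term $\min(1,s/m^2)$.* Apply Theorem 2(a) with $\beta=c\min(1,\sqrt s/m)$. Comparing the $(1,2)$ entry of an estimator with $\beta/2$ defines a test. The maximal risk is therefore at least $(3/8)\beta^2/4$. This completes the proof of Theorem 1. ∎

*The corollaries.* Corollary 1 follows by comparing the terms of $\psi$.

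Under the sufficient conditions of Corollary 2, Theorem 1 and Markov's inequality give $\|\widehat\Delta-\Delta_0\|_F<\beta/2$ with probability at least $0.9$. Signed support recovery follows.

For the converse, Theorem 2(a) covers $m\le c\sqrt s/\beta$. For $m\le c\log p/\beta^2$, take $z=\beta d_l/(\sqrt2a)$ in (2.1), for $l\le\lfloor p/2\rfloor-1$. The supports are distinct, the nonzero entries have magnitude $\beta$, and the pairwise divergences equal $m\beta^2/a^2$. Fano's inequality applies. After halving $c$, the condition in the corollary implies one of these two cases. ∎

### S6. Proof of Theorem 3

Define $P$, $x$ and $\zeta$ as in Section S4, with the present $r$. For $\sigma>1$, let
$$A=G-(1-\sigma^{-4})P,\qquad v=x-\sigma^{-1}\textstyle\sum_{l\le r}\zeta_ld_l .$$
Put $\omega_0=2a^2$ and $\omega_1=a^2$. Under hypothesis $j\in\{0,1\}$, take
$$\Omega_{X,0}=A+\omega_jvv^T,\qquad \Omega_{Y,0}=\Omega_{X,0}+P+(\omega_0-\omega_j)xx^T .$$
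Then $\Delta_0\in\mathcal D(s,2)$ and $\delta^0_{12}=ja^2$. By Lemma A1, $\Sigma_{X,c}=A^+$ has only $r$ eigenvalues above one.

Let $\sigma\to\infty$ with $n$ and $p$ fixed. For each $\zeta$, the matrix $\Omega_{Y,0}$ converges under both hypotheses to $G+\omega_0xx^T\succ0$. This limit has largest eigenvalue below $R$ and CLR covariance $G$. Since $\Omega_{X,0}\preceq\Omega_{Y,0}$, both priors give the enlarged class probability tending to one. The law of the complete $Y$ sample converges in total variation to a law that depends on neither $j$ nor $\zeta$.

The law of the $X$ compositions also depends on neither $j$ nor $\zeta$. Let $\Xi$ be the $m\times r$ matrix with entries $\sigma^{-2}d_l^TZ_{X,i}$, where $i$ runs over the quantified specimens. These entries are independent standard normal variables. By Lemma A1, given the compositions and after integrating over $\zeta$,
$$(\sigma^{-1}x^TT_{X,i})_{i\le m}\sim N_m\big(0,\ \Xi\Xi^T+\sigma^{-2}\omega_j^{-1}I\big).$$
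As $m\le r$, the matrix $\Xi\Xi^T$ is almost surely nonsingular. The total variation distance between these two conditional laws therefore tends to zero. By dominated convergence, so does the distance between the two mixtures. Hence every test has testing error at least one. ∎
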